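# ON THE ASYMMETRY OF LEVEL SETS AND THE NUMBER OF INEXACT SUBPROBLEMS NEEDED IN LINEAR AND CONIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many low-accuracy subproblems are needed to solve

$$P:\quad \text{minimize } c^Tx \quad\text{s.t. } Ax=b,\ x\in C$$

and its dual to high accuracy. A subproblem is a regression problem over the null space of $A$, posed in any norm and decided to relative accuracy $\delta$. Algorithms are deterministic and see $A$ only through the answers; all other computation is free. Consider linear optimization in $n$ variables, started on the central trajectory, with $\delta$ between a constant multiple of $1/n$ and a small constant. We show that reducing the duality gap by a factor $\epsilon\le 1/2$ takes $\min\{n,\sqrt{\delta n}\log(1/\epsilon)\}$ subproblems, up to a factor $O(\log n)$. Thus no choice of norms removes the $\sqrt n$ of interior-point methods at fixed accuracy. For every regular cone we prove a lower bound $\Omega(\sqrt{\delta\sigma_C})$, where $\sigma_C$ measures the asymmetry of level sets in $C$. Lower bounds of the same kind hold for exactly decided $\ell_p$-regression subproblems. The upper bound extends to every cone with a $\vartheta$-normal barrier.

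**Key words.** conic optimization, level sets, iterative refinement, oracle complexity, interior-point methods

**AMS subject classifications.** 90C05, 90C22, 90C25, 90C60

## 1. Introduction and motivation.

We study the primal and dual pair

$$\begin{array}{lll} P: & \min_x & c^Tx\\ &\text{s.t.}& Ax=b,\ x\in C,\end{array}\qquad\qquad \begin{array}{lll} D: & \max_{y,s} & b^Ty\\ &\text{s.t.}& A^Ty+s=c,\ s\in C^*.\end{array}$$

Many algorithms for this pair solve a sequence of easier problems that have the same linear equations, and solve each one only roughly. Our subject is the trade-off between the number of these subproblems and their accuracy.

Two properties of linear programming (LP), where $C=\Re^n_+$, show what is at stake. Suppose that $x=s=e$ is a feasible pair.

*Property 1.* The duality gap can be halved by solving $O(\sqrt n)$ least-squares problems to modest accuracy. This is the short-step interior-point method [14].

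*Property 2.* Every feasible $x$ with $c^Tx\le c^Te$ satisfies $0\le x\le ne$. Consequently a single regression problem, in a suitable norm and with relative accuracy of order $1/n$, reduces the gap by a constant factor (see section 4.1).

One would like few subproblems and low accuracy together. For $\ell_p$ regression with fixed $1<p<\infty$ this is possible: the iterative refinement of Adil, Kyng, Peng, and Sachdeva [1] needs only logarithmically many subproblems of constant accuracy. We show that for LP it is impossible, for deterministic algorithms that use the subproblem solver as a black box. The correct statement interpolates between the two properties:

> Up to a logarithmic factor, $\sqrt{\delta n}$ subproblems of accuracy $\delta$ are necessary and sufficient to halve the gap, whichever norms are used.

The obstruction lies in the geometry of level sets. Freund [7] related the maximum norms of primal level sets to the inscribed radii of dual level sets in an arbitrary norm, and identified a family of norms adapted to the cone. We consider the ratio of maximum norm to inscribed radius that remains after the best norm has been chosen. Its worst value $\sigma_C$ gives a lower bound for every cone.

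The closest earlier work is as follows. Xiong and Freund [15] bound the complexity of a first-order method by Euclidean level-set ratios, which they improve by barrier-based rescaling. Bubeck, Cohen, Lee, and Li [4] reduce $\ell_p$ regression to smooth subproblems with controlled condition number. Iterative refinement for linear and semidefinite optimization [8, 11] uses solvers with a fixed *absolute* tolerance, whereas our tolerance is relative to the size of the set being searched. Lower bounds are known for methods that follow a central path [2], use matrix-vector products [6], or minimize over small Euclidean balls [5]. We know of none that allows subproblems of arbitrary shape. Our proofs use the resisting-oracle principle of Nemirovsky and Yudin [12] and the self-dual smoothing of Goebel [9].

Section 2 defines the model and states the result for LP. Section 3 contains the main results, Theorems 3.4 and 3.5. Section 4 discusses $\sigma_C$ and other kinds of subproblems, and section 5 contains proofs.

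**Notation.** We write $e$ for the vector of ones and $\rho(M)$ for the spectral radius of $M$. A convex body is a compact convex set with nonempty interior. A cone is *regular* if it is closed, convex, and pointed and has nonempty interior. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We have not optimized numerical constants.

## 2. Inexact subproblems for linear optimization.

Let $L$ be the null space of $A$, and let $(x^0,s^0)$ be a given strictly feasible pair. The feasible pairs are

$$x\in(x^0+L)\cap C,\qquad s\in(s^0+L^\perp)\cap C^*,$$

and their duality gap is $x^Ts$. Thus $L$ is the only remaining datum.

**DEFINITION 2.1.** *Let $0<\delta\le1$. A $\delta$-subproblem is specified by a convex body $T\subset\Re^n$. A correct answer is either*

(a) *a point of $L$ in $T_\delta:=T+\delta(T-T)$, or*

(b) *a vector of $L^\perp$ that is strictly positive on $T$.*

A correct answer always exists, by separation. These subproblems are regression problems in decision form. If $T=\{x\mid\|Bx-d\|\le1\}$ for any norm, then (a) gives $x\in L$ with $\|Bx-d\|\le1+2\delta$, and (b) certifies that the minimum over $L$ exceeds $1$. Conversely, any $T$ defines a norm on $\Re^{n+1}$ with unit ball $\operatorname{conv}(\pm(T\times\{1\}))$. In that norm, $x\in T_\delta$ if and only if $\|(x,1)\|\le1+2\delta$.

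By an *algorithm* we mean a deterministic procedure that knows $C$, $x^0$, and $s^0$, poses subproblems adaptively, and learns about $L$ only from the answers. It *achieves $\epsilon$* if, for every $L$ and every choice of correct answers, it outputs a feasible pair with

$$x^Ts\le\epsilon\,(x^0)^Ts^0.$$

Only the subproblems are counted.

**THEOREM 2.2.** *Let $C=\Re^n_+$, $x^0=s^0=e$, $10^7/n\le\delta\le10^{-5}$, and $0<\epsilon\le1/2$. Put*

$$m:=\min\left\{n,\ \sqrt{\delta n}\,\log(1/\epsilon)\right\}.$$

*Every algorithm that achieves $\epsilon$ needs $\Omega(m)$ $\delta$-subproblems in the worst case, and some algorithm needs only $O(m\log n)$. The lower bound holds for all $\delta\in[10^7/n,1]$.*

Every pair on the central trajectory can be scaled to $(e,e)$. We derive the theorem from its conic versions in section 3, using the following remark.

*Remark 2.1.* The subspace $L$ can be determined with $n$ subproblems.

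*Proof.* Let $U\subset L$ and $V\subset L^\perp$ be the spans of the answers so far. If $U\ne V^\perp$, choose $v\in V^\perp\setminus U$, and let $T$ be a ball about $v$ so small that $T_\delta$ misses $U$. Either kind of answer increases $\dim U+\dim V$. ∎

## 3. Conic optimization and the asymmetry of level sets.

We now consider general cones, under the following standing assumption.

*Assumption A.* The cone $C\subset\Re^n$ is regular, $x^0\in\operatorname{int}C$, and $s^0\in\operatorname{int}C^*$.

Let $S\subset C$ be a compact convex set that meets $\operatorname{int}C$, such as a level set of $P$. Following [7], a norm assigns two numbers to $S$: the maximum norm $R$ of its points, and the largest radius $r$ of a ball that is centered in $S$ and contained in $C$. We have

$$\min_{\|\cdot\|}\ R/r\;=\;\lambda(S):=\min\{\lambda\ge0\mid \lambda x-S\subset C\text{ for some }x\in S\}.\tag{3.1}$$

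Indeed, $B(x,r)\subset C$ implies $(R/r)x-S\subset C$. Conversely, if $\lambda x-S\subset C$, then the norm with unit ball $(x-C)\cap(C-x)$ has $R\le\lambda$ and $r\ge1$. This is the norm of [7, section 4.3].

**DEFINITION 3.1.** *The asymmetry of $C$ is $\sigma_C:=\sup_S\lambda(S)$, taken over all such sets $S$.*

Let $K\subset K'$ be regular cones. A *slack matrix* of $(K,K')$ is a square matrix with entries $u_i^Ty_j$, where $u_i\in(K')^*$ and $y_j\in K$. Let $\sigma(K,K')$ be the least $\nu$ for which

$$\operatorname{tr}M\le\nu\,\rho(M)\quad\text{for all slack matrices }M\text{ of }(K,K').$$

Slack matrices are nonnegative and have rank at most $n$, so $1\le\sigma(K,K')\le n$.

**PROPOSITION 3.2.** *We have $\sigma_C=\sigma(C,C)=\sigma_{C^*}$. The supremum in Definition 3.1 is unchanged if $S$ ranges only over the level sets $\{x\in C\mid s^Tx\le1\}$ with $s\in\operatorname{int}C^*$.*

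For such a level set, $1/(\lambda(S)-1)$ is the symmetry value of its base in the sense of [3]. The duality behind Proposition 3.2 appears in another language in Matsumoto and Kimura [10].

Our lower bounds apply to a wider class of subproblems than that of Definition 2.1.

**DEFINITION 3.3.** *A subproblem of asymmetry at most $\nu$ is a pair of regular cones $K\subset K'$ with $\sigma(K,K')\le\nu$. A correct answer is a nonzero vector in $L\cap K'$ or in $L^\perp\cap K^*$.*

When $K=K'$, this is a conic feasibility problem solved with no tolerance at all.

*Remark 3.1.* A $\delta$-subproblem can be answered using at most one subproblem of asymmetry at most $5/\delta$.

*Proof.* If $0\in T_\delta$, answer $0$. Otherwise let $K$ and $K'$ be the cones generated by $T_{\delta/2}$ and $T_\delta$. A nonzero vector of $K'$ has a multiple in $T_\delta$, and a nonzero vector of $K^*$ is strictly positive on $T$.

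Let $0\ne u\in(K')^*$, and let $w$ be the width of $T$ in the direction $u$. Then $u\ge\delta w$ on $T$. Hence the largest and smallest values of $u$ on $T_{\delta/2}$ have ratio at most $3+2/\delta\le5/\delta$. Every slack matrix $M$ therefore lies entrywise between $M_0$ and $(5/\delta)M_0$ for some nonnegative $M_0$ of rank at most one. Thus $\rho(M)\ge\rho(M_0)=\operatorname{tr}M_0\ge(\delta/5)\operatorname{tr}M$. ∎

We say that $(x^0,s^0)$ *splits into $r$ parts* if $x^0=\sum_{i=1}^r y_i$ and $s^0=\sum_{i=1}^r u_i$, where $y_i\in C$, $u_i\in C^*$, and the matrix $(u_i^Ty_j)$ is a multiple of the identity.

**THEOREM 3.4.** *Consider algorithms that pose at most $k$ subproblems of asymmetry at most $\nu$.*

(i) *For every regular cone $C$ there is $s^0\in\operatorname{int}C^*$ with the following property. For every $x^0\in\operatorname{int}C$, if $k\le10^{-4}\sqrt{\sigma_C/\nu}$, then no such algorithm achieves any $\epsilon<2/3$.*

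(ii) *Suppose that $(x^0,s^0)$ splits into $r\ge2\cdot10^6\,\nu$ parts and that $k\le r/4$. If such an algorithm achieves $\epsilon$, then*

$$\epsilon\ \ge\ \exp\left(-12800\,k\sqrt{\nu/r}\right).$$

*Both statements hold for $\delta$-subproblems with $\nu=5/\delta$.*

**THEOREM 3.5.** *Let $F$ be a $\vartheta$-normal barrier for $C$, and suppose that $s^0=-\mu F'(x^0)$ for some $\mu>0$. For $0<\delta\le10^{-5}$ and $0<\epsilon\le1/2$, there is an algorithm that achieves $\epsilon$ with*

$$O\left((1+\sqrt{\delta\vartheta}\,)\,\log(2\vartheta)\,\log(1/\epsilon)\right)$$

*$\delta$-subproblems.*

Theorem 3.4 places no restriction on the iterates or on how the subproblems are chosen. It does not cover randomized algorithms, solvers with guarantees beyond correctness, or subproblems that couple several copies of $L$ or $L^\perp$.

*Proof of Theorem 2.2.* The pair $(e,e)$ splits into $n$ parts. By Theorem 3.4(ii), either $k>n/4$ or $k=\Omega(\sqrt{\delta n}\log(1/\epsilon))$. For the upper bound, use the better of Remark 2.1 and Theorem 3.5 with the logarithmic barrier. ∎

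## 4. On the asymmetry constant.

### 4.1. The asymmetry determines the critical accuracy.

Theorem 3.4(i) shows that, for some $s^0$ and every $x^0$, many subproblems are needed once $\delta$ is much larger than $1/\sigma_C$. Conversely, suppose that $\delta\le1/(10\sigma_C)$. Then for every $s^0$ there is an $x^0$ for which *one* subproblem achieves $\epsilon=0.6$. In this sense the critical accuracy of every regular cone is $1/\sigma_C$, up to absolute constants.

To prove this, let $S=\{x\in C\mid(s^0)^Tx\le1\}$. By (3.1) we can choose $x^0$ with $(s^0)^Tx^0=1$ and $\sigma_Cx^0-S\subset C$. Pose $T=\frac12S-x^0$.

An answer of type (a) gives $x\in x^0+L$ in $\frac12(S+\delta(S-S))$. With $t=\delta\sigma_C/2$, the point $(x+tx^0)/(1+t)$ is feasible. Its gap with $s^0$ is at most $\frac12+\frac\delta2+t\le0.6$.

An answer $\zeta$ of type (b) has $\zeta^Tx^0<0$, because $0\in S$. Scale it so that $\zeta^Tx^0=-\frac12$. Then $\zeta>-1$ on $S$, so $s^0+\zeta$ is dual feasible, and its gap with $x^0$ is $\frac12$.

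### 4.2. Cones for which the bounds match.

If $C$ has a $\vartheta$-normal barrier, then $\sigma_C\le\vartheta$. Indeed, write $s=-F'(x)$. Every $y\in C$ with $s^Ty\le1$ has local norm at most $1$ at $x$, so $x-y\in C$, while $s^Tx=\vartheta$.

For a symmetric cone of rank $r$, a Jordan frame splits the pair of identity elements into $r$ parts, and $\vartheta=r$. Hence $\sigma_C=r$. For second-order cone and semidefinite optimization started at this pair, the number of subproblems is therefore $\sqrt{\delta r}\log(1/\epsilon)$ up to a factor $O(\log r)$. This holds when $10^7/r\le\delta\le10^{-5}$, $\epsilon\le1/2$, and that quantity is at most $r$.

For any regular polyhedral cone, a maximal chain of faces gives an $n\times n$ triangular slack matrix with unit diagonal. Hence $\sigma_C=n$. The universal barrier has $\vartheta=O(n)$ [14], so for $\epsilon=1/2$ the two theorems again match up to a logarithmic factor.

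For general cones we do not know whether $\vartheta$ in Theorem 3.5 can be replaced by a polynomial in $\sigma_C$.

### 4.3. Subproblems that are decided exactly.

Let $Q=\{x\mid Bx+B'v+d\in K_0\text{ for some }v\}$ be a convex body with $0\notin Q$. Assume that $K_0$ is regular and that the conic constraint is strictly feasible. Consider a solver that returns either a point of $L\cap Q$ or a nonzero vector of $L^\perp$ that is nonnegative on $Q$. This is Definition 3.3 with $K=K'$ generated by $Q$.

By conic duality, each $u\in K^*$ satisfies $u^Tx=\hat u^T(Bx+B'v+d)+t$ identically, for some $\hat u\in K_0^*$ and $t\ge0$. A slack matrix of $K$ is therefore a slack matrix of $K_0$ plus a nonnegative matrix of rank at most one. Since $\rho$ is monotone on nonnegative matrices,

$$\sigma_K\le\sigma_{K_0}+1.$$

For example, solving a semidefinite program of order $r$ requires $\Omega(\sqrt{r/r'})$ exactly decided semidefinite subproblems of order $r'$.

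**PROPOSITION 4.1.** *In every dimension, the cone $K_p=\{(t,a)\mid\|a\|_p\le t\}$ with $2\le p<\infty$ satisfies $\sigma_{K_p}\le8p$.*

*Proof.* For scalars, put $\phi(a)=\operatorname{sign}(a)|a|^{p/2}$ (the Mazur map) and

$$\Delta(a,b)=|a|^p-|b|^p-p\operatorname{sign}(b)|b|^{p-1}(a-b).$$

We claim that

$$\tfrac12(\phi(a)-\phi(b))^2\le\Delta(a,b)\le2p\,(\phi(a)-\phi(b))^2.\tag{4.1}$$

The case $b=0$ is clear, so by homogeneity let $b=1$. Put $m=|a|^{p/2}$ and $\beta=2/p$.

If $a\ge0$, then $\Delta=(m-1)^2+p\,[1+\beta(m-1)-m^\beta]$. The bracket is nonnegative by concavity. It is at most $(m-1)^2$, because

$$m^\beta\ge\frac{m}{1+(1-\beta)(m-1)}\ge m\bigl(1-(1-\beta)(m-1)\bigr).$$

If $a<0$, then $\Delta=m^2+p|a|+p-1$, and (4.1) follows from $|a|\le m+1$.

For $\ell_p$ unit vectors $a$ and $b$, the pairing of $(1,a)$ with the supporting functional $(1,-\nabla\|b\|_p)$ is $\frac1p\sum_i\Delta(a_i,b_i)$. The corresponding pairing in $K_2$ at $\phi(a),\phi(b)$ is $\frac12\sum_i(\phi(a_i)-\phi(b_i))^2$. Taking nonnegative combinations, each slack matrix of $K_p$ lies entrywise between $M$ and $4pM$ for some slack matrix $M$ of $K_2$. Finally, $\sigma_{K_2}\le2$ by section 4.2. ∎

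Thus, when $n/p$ exceeds an absolute constant, LP requires

$$\Omega\left(\min\left\{n,\sqrt{n/p}\,\log(1/\epsilon)\right\}\right)$$

exactly decided $\ell_p$-regression subproblems. This allows arbitrary linear maps and auxiliary variables. By Proposition 3.2, the same holds for $1<p<2$ with the conjugate exponent in place of $p$.

### 4.4. Smooth subproblems.

Suppose instead that a subproblem asks for the minimum, over a translate of $L$, of a smooth strongly convex function with condition number $\kappa$ in some Euclidean norm. Suppose that the solver must reduce the duality gap of this subproblem by a factor $\eta\le1/2$.

By Lemma 5.2 below, $O(\log(1/\eta))$ subproblems of accuracy $1/(10\sqrt\kappa)$ implement such a solver. Theorem 3.4(i) then shows that

$$\Omega\left(\sqrt{\sigma_C}\;\kappa^{-1/4}/\log(1/\eta)\right)$$

smooth subproblems are needed. For $\kappa\ge2^{20}$ and a central starting pair, the proof of Theorem 3.5 uses $O((1+\sqrt\vartheta\,\kappa^{-1/4})\log(1/\epsilon))$ of them, with $\log(1/\eta)=O(\log(2\vartheta))$. The exponent $1/4$ is therefore exact for the cones of section 4.2.

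## 5. Proofs of main results.

*Proof of Proposition 3.2.* Let $0<\lambda<\lambda(S)$. The closed sets $\{x\in S\mid u^T(\lambda x-y)\ge0\}$, for $u\in C^*$ and $y\in S$, have empty intersection. By compactness and the minimax theorem, there are finitely many $u_i\in C^*$ and $y_i\in S$ with

$$\sum_iu_i^Ty_i>\lambda\max_{x\in S}\sum_iu_i^Tx.$$

The maximum bounds every column sum of $(u_i^Ty_j)$, and hence bounds its spectral radius. Therefore $\sigma_C\le\sigma(C,C)$.

Conversely, let $w<\sigma(C,C)$, and choose a slack matrix with $\operatorname{tr}M>w\rho(M)$. By continuity we may take all its vectors in the interiors of their cones. Let $\pi>0$ be a left Perron vector of $M$. Replace $u_i$ by $\pi_iu_i$ and $y_i$ by $y_i/(\rho(M)\pi_i)$. Then

$$s^0:=\sum_iu_i\in\operatorname{int}C^*,\qquad(s^0)^Ty_i=1,\qquad u_i^Ty_i>0,\qquad\sum_iu_i^Ty_i>w.\tag{5.1}$$

Let $S=\{x\in C\mid(s^0)^Tx\le1\}$. If $x\in S$ and $\lambda x-S\subset C$, then $\lambda\ge\sum_iu_i^T(\lambda x)\ge\sum_iu_i^Ty_i>w$. This proves $\sigma_C=\sigma(C,C)$ and the last assertion. Transposing slack matrices gives $\sigma_C=\sigma_{C^*}$. ∎

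The lower bound uses an adversary that commits to orthogonal subspaces $U$ and $V$. Its answers are correct for every $L$ with $U\subset L\subset V^\perp$. It also keeps vectors in $C^*\cap U^\perp$ and $C\cap V^\perp$, which show that neither problem has yet been solved. The next lemma says that any subproblem can be answered with little damage to these vectors.

**LEMMA 5.1.** *Let $U\perp V$. Let $p$ be a positive probability vector on a finite set $N$, and put $p_0=1$. Let $u_j\in C^*\cap U^\perp$ and $y_j\in C\cap V^\perp$ for $j\in N\cup\{0\}$, and write $\bar u=\sum_jp_ju_j$ and $\bar y=\sum_jp_jy_j$. Suppose that*

$$\bar u^T\bar y\le5,\qquad u_i^Ty_i\ge w\ge640^2\nu\quad(i\in N).$$

*Then any subproblem of asymmetry at most $\nu$ can be answered by a vector that is adjoined to $U$ or to $V$, keeping $U\perp V$. Moreover, the $u_j$ and $y_j$ can be updated so that:*

(a) *they lie in the new sets $C^*\cap U^\perp$ and $C\cap V^\perp$;*

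(b) *for some $a,b\in N$, either every $u_j$ gains a nonnegative combination of $u_a,u_b$ and the $y_j$ are unchanged, or the same holds with $u$ and $y$ exchanged;*

(c) *$\bar u^T\bar y$ increases by at most $1600\sqrt{\nu/w}$.*

*Proof.* Let the subproblem be $(K,K')$. If $U\cap K'$ or $V\cap K^*$ contains a nonzero vector, answer with it and change nothing. Otherwise $K+U$ and $(K')^*+V$ are closed, so

$$(K'\cap V^\perp)^*=(K')^*+V,\qquad(K^*\cap U^\perp)^*=K+U.\tag{5.2}$$

Put $\beta=\frac1{20}\sqrt{w/\nu}\ge32$, and define the seminorms

$$\|\xi\|_u=\sum_jp_j|u_j^T\xi|,\qquad\|\zeta\|_y=\sum_jp_j|y_j^T\zeta|.$$

Let $I=\{i\in N\mid u_i^T\bar y\le20,\ \bar u^Ty_i\le20\}$. Markov's inequality gives $p(I)\ge\frac12$. For each sign, define

$$\begin{aligned}I^\pm&=\{i\in I\mid\pm u_i^T\xi>\beta\text{ for some }\xi\in K'\cap V^\perp\text{ with }\|\xi\|_u\le1\},\\J^\pm&=\{i\in I\mid\pm y_i^T\zeta>\beta\text{ for some }\zeta\in K^*\cap U^\perp\text{ with }\|\zeta\|_y\le1\}.\end{aligned}$$

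We claim that $I^+$ and $I^-$ both have measure at least $\frac18$, or else $J^+$ and $J^-$ both do.

Suppose not. Then there are signs $\varsigma,\varsigma'$ for which $I_0=I\setminus(I^\varsigma\cup J^{\varsigma'})$ has measure at least $\frac14$. For $i\in I_0$ we have $\varsigma u_i^T\xi\le\beta\|\xi\|_u$ on $K'\cap V^\perp$. The function $\beta\|\cdot\|_u$ is the support function of the compact set $\{\sum_jp_jt_ju_j\mid|t_j|\le\beta\}$. By separation and (5.2), this set contains a vector $f_i$ with

$$f_i-\varsigma u_i\in\hat u_i+V\quad\text{for some }\hat u_i\in(K')^*.$$

In the same way, there is $g_i\in\{\sum_jp_jt_jy_j\mid|t_j|\le\beta\}$ with

$$g_i-\varsigma'y_i\in\hat y_i+U\quad\text{for some }\hat y_i\in K.$$

The left sides lie in $U^\perp$ and $V^\perp$, respectively, and $U\perp V$. Hence for $i,l\in I_0$,

$$0\le\hat u_i^T\hat y_l=(f_i-\varsigma u_i)^T(g_l-\varsigma'y_l).$$

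All pairings between the $u_j$ and the $y_j$ are nonnegative. Therefore $|f_i^Ty_l|\le20\beta$, $|u_i^Tg_l|\le20\beta$, and $|f_i^Tg_l|\le5\beta^2$. Since $\hat u_i^T\hat y_l$ and $u_i^Ty_l$ are both nonnegative, for either value of $\varsigma\varsigma'$ we obtain

$$|\hat u_i^T\hat y_l-u_i^Ty_l|\le45\beta^2.$$

Now $M=(p_l\,\hat u_i^T\hat y_l)_{i,l\in I_0}$ is a slack matrix of $(K,K')$. Its row sums are at most $20+45\beta^2\le65\beta^2$. On the other hand, $w=400\nu\beta^2$, so

$$\operatorname{tr}M\ge\tfrac14(w-45\beta^2)\ge\tfrac{355}{4}\nu\beta^2>\nu\rho(M).$$

This contradiction proves the claim.

By symmetry, suppose that $p(I^\pm)\ge\frac18$. Choose a witness $\xi^+_a$ for each $a\in I^+$ and a witness $\xi^-_b$ for each $b\in I^-$. Draw $a$ and $b$ independently from $p$ conditioned on these sets. Then $|u_b^T\xi_a^+|+|u_a^T\xi_b^-|$ has mean at most $16$. Fix a pair for which it is at most $16$, and put $\xi=\frac12(\xi_a^++\xi_b^-)$. Then

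$$\xi\in K'\cap V^\perp,\qquad\|\xi\|_u\le1,\qquad u_a^T\xi\ge\beta/4,\qquad u_b^T\xi\le-\beta/4.$$

Answer with $\xi$ and adjoin it to $U$. Replace each $u_j$ by

$$u_j+\frac{|u_j^T\xi|}{|u_l^T\xi|}\,u_l,\qquad\text{where } l=b\text{ if }u_j^T\xi>0\text{ and }l=a\text{ otherwise}.$$

The new vectors annihilate $\xi$, which gives (a) and (b). Since $a,b\in I$, the increase of $\bar u^T\bar y$ is at most $\|\xi\|_u\cdot(4/\beta)\cdot20\le1600\sqrt{\nu/w}$. ∎

*Proof of Theorem 3.4.* Scale so that $(s^0)^Tx^0=1$. The map $Gx=x-2((s^0)^Tx)x^0$ is a linear involution. A subproblem $(K,K')$ for $L$ is equivalent to the subproblem $(GK,GK')$ for $GL$, and the two have the same slack matrices.

We answer the transformed subproblems by Lemma 5.1, starting from $U=V=\{0\}$, $u_0=s^0$, and $y_0=x^0$. The other vectors are specified below. By (b), we always have $u_0-s^0\in C^*$ and $y_0-x^0\in C$, and no pairing $u_i^Ty_j$ ever decreases.

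Let $\Lambda$ be the final value of $u_0^Ty_0$. We first show that

$$\epsilon\ge\frac1{2\Lambda-1}.\tag{5.3}$$

The answers are correct both for $GL=U$ and for $GL=V^\perp$. The output $(x,s)$ must be feasible in both cases, so $G(x-x^0)\in U$ and $G^T(s-s^0)\in V$. Put $t=(s^0)^Tx$ and $\Lambda'=u_0^Tx^0\in[1,\Lambda]$. Then

$$0=u_0^TG(x-x^0)=u_0^Tx-2\Lambda't+\Lambda'\ge t-2\Lambda't+\Lambda'.$$

Hence $t\ge\Lambda'/(2\Lambda'-1)\ge\Lambda/(2\Lambda-1)$. The same bound holds for $(x^0)^Ts$. Since $x^Ts=(s^0)^Tx+(x^0)^Ts-1$, inequality (5.3) follows.

*Proof of (i).* Take $s^0,u_i,y_i$ from (5.1) with $w=\sigma_C/2$. Let $p_i$ be proportional to $u_i^Ty_i$, and replace $u_i$ by $u_i/p_i$. Then $u_i^Ty_i\ge w$, $\bar u=2s^0$, and $\bar u^T\bar y=4$.

If $k\ge1$, the hypothesis on $k$ gives $w\ge640^2\nu$. Over $k$ rounds, $\bar u^T\bar y$ increases by at most $1600k\sqrt{2\nu/\sigma_C}\le\frac14$. Thus Lemma 5.1 applies in every round, and $\Lambda\le\frac54$. Now (5.3) gives $\epsilon\ge\frac23$.

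*Proof of (ii).* Scale the parts so that $u_i^Ty_j=\delta_{ij}$, $s^0=r^{-1/2}\sum u_i$, and $x^0=r^{-1/2}\sum y_i$. Put $\eta=3200\sqrt{\nu/r}$. After $t$ rounds we maintain a set $N$ of at least $r-2t$ indices on which $(u_i^Ty_j)$ is still the identity. With $\ell=(1+\eta)^t$, we also maintain

$$u_0^Ty_0\le\ell^2,\qquad\sum_{i\in N}u_i^Ty_0\le\ell\sqrt r,\qquad\sum_{i\in N}u_0^Ty_i\le\ell\sqrt r.\tag{5.4}$$

These properties hold for $t=0$. For $t<k$ we have $|N|\ge r/2$. Apply Lemma 5.1, with $p$ uniform on $N$, to the vectors

$$u_0/\ell,\qquad y_0/\ell,\qquad|N|u_i/\sqrt r,\qquad|N|y_i/\sqrt r.$$

We may take $w=r/4$. By (5.4), $\bar u^T\bar y$ is a sum of four terms, each at most $1$. None of them decreases, so by (c) each increases by at most $\eta$. This gives (5.4) with $(1+\eta)\ell$ in place of $\ell$.

Now delete $a$ and $b$ from $N$. By (b), the pairings among the remaining indices have not changed, so the induction continues. After $k$ rounds, $\Lambda\le\exp(2k\eta)$, and (5.3) gives $\epsilon\ge\Lambda^{-2}\ge\exp(-4k\eta)$.

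The last assertion of the theorem follows from Remark 3.1. ∎

We turn to the upper bound. The first step is to minimize a smooth function by means of $\delta$-subproblems.

**LEMMA 5.2.** *Let $\psi:\Re^n\to\Re$ be $\alpha$-strongly convex with $(1/\alpha)$-Lipschitz gradient, and let $\delta\le\alpha/10$. Put*

$$\Psi(h,g)=\psi(h)+\psi^*(-g)+g^Th.$$

*Given $(h,g)$, one $\delta$-subproblem yields a pair in $(h+L)\times(g+L^\perp)$ at which $\Psi$ is at most $\frac34\Psi(h,g)$. On this affine space $\Psi$ has a unique zero. At Euclidean distance $d$ from that zero, $\alpha d^2/2\le\Psi\le d^2/(2\alpha)$.*

*Proof.* The zero $(h^*,g^*)$ is given by the optimality conditions for minimizing $\psi(h')+g^Th'$ over $h+L$. By orthogonality, $\Psi(h,g)=\Psi(h,g^*)+\Psi(h^*,g)$ on the affine space. The two terms are Bregman distances of $\psi$ and $\psi^*$, and the last assertion follows.

Let $v=\Psi(h,g)>0$ and $Q=\{h'\mid\Psi(h',g)\le v/2\}$. Pose $T=Q-h$. The function $\Psi(\cdot,g)$ has minimum $0$ over $\Re^n$. Hence $Q$ has diameter at most $2\sqrt{v/\alpha}$, and the gradient of this function has norm at most $\sqrt{v/\alpha}$ on $Q$.

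An answer of type (a) gives $h^+\in h+L$ within distance $2\delta\sqrt{v/\alpha}$ of $Q$. Therefore

$$\Psi(h^+,g)\le v\left(\tfrac12+2\delta/\alpha+2\delta^2/\alpha^2\right)\le\tfrac34v.$$

An answer $\zeta$ of type (b) shows that $\Psi(\cdot,g)>v/2$ on the hyperplane $\zeta^T(h'-h)=0$. For the associated Lagrange multiplier $t$,

$$v/2\le\min_{h'}\{\Psi(h',g)+t\zeta^T(h'-h)\}=\Psi(h,g)-\Psi(h,g+t\zeta).$$

The pair $(h,g+t\zeta)$ is as required. ∎

*Proof of Theorem 3.5.* For $z=(x,s)$ and $z'=(x',s')$, write

$$q(z)=x^Ts,\qquad[z,z']=x^Ts'+(x')^Ts.$$

Let $\mathcal A=(x^0+L)\times(s^0+L^\perp)$. The form $q$ vanishes on differences of points of $\mathcal A$, so it is affine on $\mathcal A$.

Let $\Gamma=\{(a,-F'(a))\mid a\in\operatorname{int}C\}$. At $\gamma=(a,-F'(a))$, use the local norm

$$|z|_\gamma^2=x^TF''(a)x+s^TF''(a)^{-1}s,$$

which is self-dual under $[\cdot,\cdot]$. We need the following standard properties of a normal barrier and its conjugate; see [14] and [13, Theorem 4.1.7].

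- We have $q(\gamma)=\vartheta$ and $|\gamma|_\gamma^2=2\vartheta$.
- The unit ball about $\gamma$ lies in $C\times C^*$. Hence $|z|_\gamma\le[\gamma,z]$ on $C\times C^*$.
- For each $\tau>0$ there is $\gamma(\tau)\in\Gamma$ with $\tau\gamma(\tau)\in\mathcal A$. This is the central trajectory, with $\mu=\tau^2$.
- We have $(F'(a')-F'(a))^T(a'-a)\ge d^2/(1+d)$, where $d$ is the local norm of $a'-a$ at $a$. The same holds for the conjugate barrier.

Put $\Delta(\gamma,\gamma')=-q(\gamma-\gamma')=[\gamma,\gamma']-2\vartheta$. The last property gives

$$\Delta(\gamma,\gamma')\ge0,\qquad|\gamma'-\gamma|_\gamma\le2(\Delta(\gamma,\gamma')+1).\tag{5.5}$$

Set

$$\nu=\min\{\vartheta,10^{-5}/\delta\}\ge1,\qquad\theta=\tfrac12\sqrt{\nu/\vartheta},\qquad\chi=\tfrac1{64},\qquad\alpha=\frac{\chi}{16\nu}.$$

Then $\delta\le\alpha/10$. Define $E(t)=\nu+\vartheta(1-t)^2/t$ for $0<t\le1$. Direct calculation, using $\theta\le\frac12$ and $\nu\le\vartheta$, gives

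$$E(1-\theta)\le\tfrac32\nu,\qquad E((1-\theta)t)\le4E(t),\qquad\nu/t\le4E(t).\tag{5.6}$$

Let $\tau_j=\sqrt\mu\,(1-\theta)^j$. We compute $\gamma_j\in\Gamma$ and $z_j=\tau_j(\gamma_j+f_j)\in\mathcal A$, starting with $z_0=(x^0,s^0)$ and $f_0=0$, such that

$$|f_j|_{\gamma_{j-1}}\le\chi,\qquad|\gamma_j-\gamma_{j-1}|_{\gamma_{j-1}}\le8\nu\qquad(j\ge1),\tag{5.7}$$

$$\Delta(\gamma_j,\gamma(t\tau_j))\le2E(t)\qquad(0<t\le1).\tag{5.8}$$

*Step 1: (5.7) propagates (5.8).* Let $\gamma^*=\gamma(t\tau_j)$. Both $z_j$ and $t\tau_j\gamma^*$ lie in $\mathcal A$, so $q(\gamma_j+f_j-t\gamma^*)=0$. Expanding gives

$$t\,\Delta(\gamma_j,\gamma^*)=\vartheta(1-t)^2+[f_j,\gamma_j-t\gamma^*]+q(f_j).$$

For $j=0$ this proves (5.8). For $j\ge1$, the induction hypothesis and (5.6) give $\Delta(\gamma_{j-1},\gamma^*)\le8E(t)$. By (5.5) and (5.7),

$$|\gamma_j-t\gamma^*|_{\gamma_{j-1}}\le8\nu+2t(8E(t)+1)+(1-t)\sqrt{2\vartheta}.$$

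Also $(1-t)\sqrt{2\vartheta}\le\frac12+\vartheta(1-t)^2$ and $q(f_j)\le\chi/2$. Therefore

$$\Delta(\gamma_j,\gamma^*)\le(1+16\chi)E(t)+\frac\chi t\left(11\nu+\vartheta(1-t)^2\right)\le(1+61\chi)E(t)\le2E(t).$$

*Step 2: computing the next iterate.* Choose coordinates in which $|\cdot|_{\gamma_j}$ is the standard Euclidean norm $|\cdot|$. Put

$$\mathcal A'=\mathcal A/\tau_{j+1}-\gamma_j,\qquad w^*=\gamma(\tau_{j+1})-\gamma_j\in\mathcal A'.$$

By (5.5), (5.6), and (5.8), we have $|w^*|\le2(3\nu+1)\le8\nu$.

Write $\gamma_j=(a,-F'(a))$ and $\varphi(h)=F(a+h)-F'(a)^Th$. Then $\Gamma-\gamma_j$ is the graph of $-\nabla\varphi$. Following [9], define

$$\psi(h)=(1-\alpha^2)\min_{h'}\left\{\varphi(h')+\frac{|h-h'|^2}{2\alpha}\right\}+\frac\alpha2|h|^2.$$

This function satisfies the hypotheses of Lemma 5.2. With $J(h,g)=(-g,-h)$, the graph of $-\nabla\psi$ is $\{w+\alpha Jw\mid w\in\Gamma-\gamma_j\}$.

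Let $w+\alpha Jw$ be the zero of $\Psi$ in $\mathcal A'$. Then

$$0=q(w-w^*+\alpha Jw)=q(w-w^*)-\alpha\,w^T(w-w^*)+\alpha^2q(w).$$

By (5.5), $q(w-w^*)\le0$ and $q(w)\le0$. Hence $w^T(w-w^*)\le0$. It follows that $|w|\le|w^*|\le8\nu$ and $|\alpha Jw|\le\chi/2$.

A known point of $\mathcal A'$ is $(\theta\gamma_j+f_j)/(1-\theta)$. Its norm is $O(\vartheta^2)$. Indeed, for $j\ge1$ we have $\chi\gamma_{j-1}\pm f_j\in C\times C^*$, and so

$$|f_j|_{\gamma_j}\le\chi[\gamma_j,\gamma_{j-1}]\le\chi(2\vartheta+32\nu^2).$$

Starting from that point, $O(\log(2\vartheta))$ applications of Lemma 5.2 produce $\hat w\in\mathcal A'$ within distance $\chi/2$ of $w+\alpha Jw$.

Set $z_{j+1}=\tau_{j+1}(\gamma_j+\hat w)$. Choose any $\gamma_{j+1}\in\Gamma$ within distance $\chi$ of $\gamma_j+\hat w$ and within distance $8\nu$ of $\gamma_j$. One such point is $\gamma_j+w$, and making the choice needs no information about $L$. This gives (5.7) for $j+1$.

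*Step 3: recovering a feasible pair.* After $k$ iterations, output the convex combination

$$z=\frac{\sum_{j=0}^k\chi^{k-j}z_j/\tau_j}{\sum_{j=0}^k\chi^{k-j}/\tau_j}\in\mathcal A.$$

Its numerator equals $\gamma_k+\sum_{j=1}^k\chi^{k-j}(f_j+\chi\gamma_{j-1})$, which lies in $C\times C^*$. Thus $z$ is feasible. By (5.7),

$$q(z_j)\le\tau_j^2\left(\vartheta+\chi(\sqrt{2\vartheta}+8\nu)+\chi\right)\le2\vartheta\tau_j^2.$$

Since $q$ is affine on $\mathcal A$ and $\tau_j\le2^{k-j}\tau_k$,

$$q(z)\le2\vartheta\tau_k^2\sum_{i\ge0}(2\chi)^i\le4(1-\theta)^{2k}(x^0)^Ts^0.$$

Hence $k=\lceil\sqrt{\vartheta/\nu}\,\log(4/\epsilon)\rceil$ iterations suffice. Each uses $O(\log(2\vartheta))$ subproblems, and $\sqrt{\vartheta/\nu}=O(1+\sqrt{\delta\vartheta})$. ∎
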